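\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\widehat{\mathbb C}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Converses of De Moivre's formula for the mean absolute deviation:\\
rigidity for entire and meromorphic generating functions,\\
and a non-classical family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De~Moivre's formula gives the mean absolute deviation of a sum of $n$ Bernoulli variables as an
elementary multiple of one point mass. We ask which other summands have this property for all
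$n$. The summands are integer valued with span one, or have a convolution power with bounded
density, and their moment generating function is finite near the origin. If it is finite
everywhere, and the prefactor is any rational function of $n$ and of the position of the mass,
then the law is binomial, Poisson or normal, up to translation and sign. If its logarithmic
derivative is meromorphic in the plane, and the prefactor is homogeneous linear like
De~Moivre's, then only the negative binomial and gamma laws are added. For integer summands with
a non-integer mean this second statement holds without meromorphy. At an integer mean it does
not: we construct an infinite-dimensional family of non-classical laws that satisfy the identity
exactly for every $n$. The proofs turn the identity into a differential equation, which for
De~Moivre's prefactor is Loewner's equation, and then into a covering with one branch point.
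\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a random variable with mean $\mu$ and variance $\sigma^2>0$, let $S_n$ be the sum of
$n$ independent copies of $X$, and put
\[
  D_n=\E\,|S_n-n\mu| .
\]
For Bernoulli summands with failure probability $q$, De~Moivre found that
\begin{equation}\label{eq:demoivre}
  D_n=2q\,\nu_n\,p_n,\qquad \nu_n=\lceil n\mu\rceil,\quad p_n=\Pr\{S_n=\nu_n\}.
\end{equation}
Poisson and negative binomial summands give the same formula with another constant in place of
$q$. When $n\mu$ is an integer, all three formulas read
\begin{equation}\label{eq:bort}
  D_n=2n\sigma^2\,p_n .
\end{equation}
With $p_n$ the density of $S_n$ at its mean, \eqref{eq:bort} is von Bortkiewicz's identity for
the normal and gamma laws; see Diaconis and Zabell~\cite{dz}. Elezovi\'c~\cite{el1,el2} calls
such a reduction to one mass a \emph{collapse}. He obtains the discrete identities from one
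telescoping sum and bases complete asymptotic expansions on them.

This paper is about the converse: does a collapse force the law to be classical? If the
telescoping identity is assumed at every point of truncation, it is a recurrence for the masses
and determines them at once. A collapse says much less. It gives one equation for each
convolution power, at the mean only. We consider integer-valued $X$ of span one, and $X$ for
which some $S_n$ has a bounded density. We always assume that $\E e^{sX}<\infty$ near $s=0$, and
we name laws up to translation and sign.

The first result allows an arbitrary rational prefactor. If $\E e^{sX}<\infty$ for all real $s$,
and
\[
  D_n=r(n,\nu_n)\,p_n\qquad\text{for some rational function }r,
\]
then $X$ is binomial, Poisson or normal (Theorem~\ref{thm:entire}). It is enough that the
identity hold to all orders in $1/n$. In particular, among bounded integer laws of span one, only
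the binomial has a closed form of this kind.

The second result concerns the prefactors $\alpha n+\beta\nu_n$, which include those of
\eqref{eq:demoivre} and \eqref{eq:bort}. For integer $X$ with non-integer mean, such a collapse
characterises the binomial, Poisson and negative binomial laws with no further assumption
(Theorem~\ref{thm:noninteger}). The difficult cases are an integer mean and a density, where the
collapse is \eqref{eq:bort}. There we assume that the logarithmic derivative of $\E e^{sX}$
extends meromorphically to the plane. Then \eqref{eq:bort} holds for all large $n$ precisely for
the binomial, Poisson, negative binomial, normal and gamma laws (Theorem~\ref{thm:exact}). In
this class one further explicit family satisfies \eqref{eq:bort} to all orders, but not exactly
(Theorem~\ref{thm:allorders}).

The third result shows that the converse is false without a global assumption. Arbitrarily close
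to the negative binomial law with parameters $2$ and $\frac12$ there is an infinite-dimensional
family of integer laws, with geometric tails, for which \eqref{eq:bort} is exact for every
$n\ge1$ (Theorem~\ref{thm:exotic}).

All three results come from Proposition~\ref{prop:criterion}. For \eqref{eq:bort} it says that
the two branches of the inverse of the cumulant function solve one and the same Loewner equation.
The classical laws are those with a linear driving function. Related work is discussed in
Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $M(s)=\E e^{s(X-\mu)}$ is finite near $0$, and $K=\log M$. We are in one of two cases.
\begin{itemize}
\item[(L)] $X$ is integer valued and is not concentrated on a coset of $d\Z$ for any $d\ge2$.
Here $\nu_n=\lceil n\mu\rceil$, $p_n=\Pr\{S_n=\nu_n\}$, $u=e^s$, and
\[
  \chi(s)=\tfrac12\coth\tfrac s2=\frac{u+1}{2(u-1)},\qquad \varepsilon=\tfrac14 .
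\]
\item[(D)] Some $S_{n_0}$ has a bounded density. We take $n>2n_0$, so that $S_n$ has a continuous
density. Here $\nu_n=n\mu$, $p_n$ is the value of that density at $\nu_n$, and
\[
  \chi(s)=1/s,\qquad \varepsilon=0 .
\]
\end{itemize}
In both cases $\chi'=\varepsilon-\chi^2$. We write
\[
  h_n=\nu_n-n\mu,\qquad v=\frac1{K'},\qquad \partial=\frac d{dK}=v\,\frac d{ds},
\]
and $x_n\simeq y_n$ means that $x_n-y_n=O(n^{-k})$ for every $k$.

Fourier inversion gives
\begin{equation}\label{eq:integrals}
\begin{aligned}
  p_n&=\frac1{2\pi i}\int e^{nK-h_ns}\,ds,\\
  D_n&=\frac n{\pi i}\int e^{nK-h_ns}\bigl(\chi+\tfrac12\bigr)K'\,ds .
\end{aligned}
\end{equation}
The path is $[-i\pi,i\pi]$ in case (L) and the imaginary axis in case (D), and $e^{nK}K'$ stands
for $M^{n-1}M'$. In case (L) the second formula is
$D_n=2\sum_{k\ge\nu_n}(k-n\mu)\Pr\{S_n=k\}$, because $\chi+\frac12=1/(1-e^{-s})$. In case (D) it
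follows from $|x|=\pi^{-1}\int(1-\cos tx)\,t^{-2}dt$ by partial integration. When $h_n=0$ we have
$\int e^{nK}dK=0$, so the term $\frac12$ contributes nothing, and
\begin{equation}\label{eq:remainder}
  D_n-2n\sigma^2p_n=\frac n{\pi i}\int e^{nK}\,(\chi-\sigma^2v)\,dK\qquad(h_n=0).
\end{equation}

Near $s=0$ define a coordinate $\tau\sim\sigma s$ by $K=\tau^2/2$, and let $\iota$ be the
involution $\tau\mapsto-\tau$. Thus $K\circ\iota=K$ and $\iota'(0)=-1$. A germ of a function or
of a differential is \emph{invariant} if $\iota$ preserves it. To a meromorphic germ
$F=\sum F_j\tau^j$ we attach the formal series
\[
  [F]=\frac1{\sqrt{2\pi n}}\sum_j\gamma_j\,F_{2j-1}\,n^{-j},\qquad
  \gamma_j=\frac{(-2)^j\,\Gamma(j+\frac12)}{\sqrt\pi}.
\]
Since $\gamma_j\neq0$, $\gamma_{j+1}=-(2j+1)\gamma_j$ and $\partial=\tau^{-1}d/d\tau$,
\begin{equation}\label{eq:rules}
  [\partial F]=-n[F],\qquad\qquad [F]=0\iff F\text{ is invariant}.
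\end{equation}
If $F$ has at most a simple pole, $[F]$ is the expansion given by Laplace's method for
$(2\pi i)^{-1}\int e^{nK}F\,dK$ over a short vertical segment through $0$. The rest of the path
in \eqref{eq:integrals} contributes an exponentially small amount: there $|M|$ stays away from
$1$, and in case (D) the function $|M|^{2n_0}$ is integrable. Hence
\begin{equation}\label{eq:expansions}
  p_n\sim[e^{-hs}v],\qquad D_n\sim2n\bigl[e^{-hs}(\chi+\tfrac12)\bigr],\qquad h=h_n,
\end{equation}
to all orders. The coefficients are polynomials in $h$, and the remainders are uniform for
$0\le h\le1$. The leading terms give $D_n/(np_n)\to2\sigma^2$.

From function theory we use the theorems of Picard and Hadamard, and Borel's theorem: a
meromorphic function on $\C$ that takes three values only $O(r^2)$ times in $|z|\le r$ has finite
order \cite{hayman}. We also use Pringsheim's theorem in the following form: a finite endpoint of
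the interval on which $M$ is finite is a singular point of $M$ \cite[Ch.~II]{widder}.

We call $X$ \emph{classical} if $X$ or $-X$ is a translate of a binomial, Poisson or negative
binomial variable in case (L), and of a normal or gamma variable in case (D).

\begin{lemma}\label{lem:classical}
$X$ is classical if and only if $\chi-\sigma^2v$ is a constant $c$. In that case
\begin{equation}\label{eq:classical}
  D_n=\bigl(2n\sigma^2+(1+2c)h_n\bigr)\,p_n .
\end{equation}
\end{lemma}

\begin{proof}
The condition is $K'=\sigma^2/(\chi-c)$, with $c$ real. Replacing $X$ by $-X$ changes the sign of
$c$, so let $c\ge0$. In case (D) we get $K'=\sigma^2s/(1-cs)$, which describes the normal laws for
$c=0$ and the gamma laws for $c>0$.

In case (L) put $p=\frac12-c$ and $q=\frac12+c$. Then $K'=\sigma^2(u-1)/(q+pu)$. Up to a power of
$u$, the function $\E u^X$ is $e^{\sigma^2(u-1)}$ if $p=0$, and $(q+pu)^{\sigma^2/(pq)}$
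otherwise. For $p=0$ these are the Poisson laws, and for $p<0$ the negative binomial laws. For
$p>0$ Pringsheim's theorem shows that $M$ is entire, so the exponent is an integer and we get the
binomial laws.

For \eqref{eq:classical}, insert $(\chi+\frac12)K'=\sigma^2+(c+\frac12)K'$ in
\eqref{eq:integrals} and integrate the second term by parts.
\end{proof}

The last tool is the greatest common right factor of two meromorphic functions; compare Eremenko
and Rubel~\cite{er}.

\begin{lemma}\label{lem:factor}
Let $F_1,F_2$ be meromorphic on $\C$, with $F_1$ non-constant. There is a holomorphic map $\psi$
of $\C$ onto a Riemann surface $\cR$ such that $F_1$ and $F_2$ are meromorphic functions of
$\psi$, and every local biholomorphism that preserves $F_1$ and $F_2$ preserves $\psi$. The
surface $\cR$ is a torus, or the sphere with at most two points removed. If it is a torus, all
fibres of $\psi$ are infinite.
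\end{lemma}

\begin{proof}
Near a point $z$, the map $(F_1,F_2)$ parametrises an irreducible germ of an analytic curve in
$\Sph\times\Sph$. Let $\psi(z)$ be this germ. With Puiseux parameters as charts, such germs form
Riemann surfaces, the analytic configurations of Weierstrass \cite[\S\S2--3]{weyl}, and $\psi$ is
holomorphic. Put $\cR=\psi(\C)$. The first assertion holds by construction. By Liouville's
theorem $\cR$ is not covered by the disc, which gives the list. For a torus, $\psi$ lifts to a
non-constant entire function, and this takes all but at most one point of each coset of the
period lattice.
\end{proof}

\section{The collapse as a differential equation}\label{sec:equation}

We say that $X$ has a \emph{rational collapse} if
\[
  D_n\simeq r(n,\nu_n)\,p_n
\]
for a real rational function $r$ whose denominator does not vanish at $(n,\nu_n)$ for large $n$.

\begin{proposition}[The invariant]\label{prop:criterion}
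\textup{(i)} If $X$ has a rational collapse, there are coprime non-zero real polynomials $a,b$ of
the same degree $m\ge0$ such that
\begin{equation}\label{eq:H}
  H=a(-\partial)\chi-b(-\partial)v
\end{equation}
is invariant.

\textup{(ii)} Let $h_n=0$ for all $n$. Then $D_n\simeq2n\sigma^2p_n$ if and only if
$\chi-\sigma^2v$ is invariant, that is,
\begin{equation}\label{eq:difference}
  \sigma^2\,d(s-\iota s)=(\chi-\chi\circ\iota)\,dK .
\end{equation}
\end{proposition}

\begin{proof}
Write $r(n,n\mu+h)=B(n,h)/A(n,h)$ with polynomials $A,B$, so that
$A(n,h_n)D_n\simeq B(n,h_n)p_n$. Consider the equation of formal series
\begin{equation}\label{eq:formal}
  2n\,A(n,h)\bigl[e^{-hs}(\chi+\tfrac12)\bigr]=B(n,h)\,[e^{-hs}v] .
\end{equation}
By \eqref{eq:expansions} it holds for each value $h$ that $h_n$ takes infinitely often. In case
(D), and in case (L) with $\mu$ rational, $h=0$ is such a value, and $A(n,0)$ is not the zero
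polynomial.

In case (L) with $\mu$ irrational, every point of $[0,1]$ is a limit point of $h_n$. The first
non-zero coefficient of the difference of the two sides of \eqref{eq:formal} would be a
polynomial in $h$ that tends to $0$ along $h_n$. So \eqref{eq:formal} holds identically in $h$.
We divide $A$ and $B$ by the highest power of $h$ that divides both, and then set $h=0$.

In each case we obtain $a(n)[\chi]=b(n)[v]$ with $a,b$ not both zero. We may take them coprime.
Since $[\chi]$ and $[v]$ both begin with a non-zero multiple of $n^{-1/2}$, the polynomials are
non-zero and of equal degree. Now \eqref{eq:rules} gives $[H]=0$, and (i) follows.

In (ii) the relation is equivalent to $[\chi]=\sigma^2[v]$, and so to the invariance of
$\chi-\sigma^2v$. Multiplying by $dK$, and using $v\,dK=ds$ and $(v\circ\iota)\,dK=d(\iota s)$,
we get \eqref{eq:difference}.
\end{proof}

Passing from $X$ to $-X$ replaces $H(s)$ by $-H(-s)$, so it preserves the invariance of
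\eqref{eq:H}.

\begin{remark}[Loewner's equation]\label{rem:loewner}
The function $\chi-\sigma^2v$ is holomorphic at $0$. It is therefore invariant exactly when it
equals $\sigma^2W'(K)$ for a holomorphic $W$ with $W(0)=0$. If $s(\lambda)$ is either of the two
solutions of $K(s)=\lambda$, this says that $g(\lambda)=s(\lambda)+W(\lambda)$ satisfies
\[
  \sigma^2\,\frac{dg}{d\lambda}=\chi\bigl(g-W(\lambda)\bigr).
\]
This is Loewner's equation \cite{loewner} with driving function $W$, in its half-plane form in
case (D) and its strip form in case (L). By Lemma~\ref{lem:classical}, the classical laws
correspond to linear $W$. We shall not need any results of Loewner theory.
\end{remark}

When $h_n$ takes a second value there is a second invariant, and for De~Moivre's prefactor this
settles the question.

\begin{theorem}[Non-integer mean]\label{thm:noninteger}
In case (L) let $\mu\notin\Z$. Then $D_n\simeq(\alpha n+\beta\nu_n)p_n$ for some real
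$\alpha,\beta$ if and only if $X$ is classical.
\end{theorem}

\begin{proof}
Sufficiency is \eqref{eq:classical}. Conversely, the leading terms give
$\alpha+\beta\mu=2\sigma^2$, so the prefactor is $2n\sigma^2+\beta h_n$. Equation
\eqref{eq:formal} holds for $h=0$ and for some $h\ne0$. By \eqref{eq:rules},
$h[e^{-hs}v]=n[e^{-hs}]$, so \eqref{eq:formal} becomes
\[
  [e^{-hs}F]=0,\qquad F=\chi-\sigma^2v-\tfrac12(\beta-1).
\]
Thus $F$ and $e^{-hs}F$ are invariant, while $e^{-hs}$ is not. Hence $F=0$, and
Lemma~\ref{lem:classical} applies.
\end{proof}

\section{The covering}\label{sec:covering}

In this section we assume that
\begin{equation}\label{eq:standing}
\begin{gathered}
  K'\text{ is meromorphic on }\C,\qquad H\text{ in \eqref{eq:H} is invariant},\qquad a(0)\ne0,\\
  \text{and, in case (L), }X\text{ is bounded below}.
\end{gathered}
\end{equation}
We use the coordinate $z=s$ in case (D) and $z=u$ in case (L), and write $z_0$ for the point
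$s=0$. In case (L), $K'$ has period $2\pi i$. As a function of $u$ it is holomorphic at $u=0$,
with value $\min X-\mu<0$, so $dK=K'du/u$ has a simple pole there. In both cases $dK$, $H$ and
$\partial H$ are meromorphic in the $z$-plane, and $\chi$ is a M\"obius function of $z$ with its
pole at $z_0$. Let $Z\subset\C$ be the set of poles of $dK$. Note that $0\in Z$ in case (L), and
$0\notin Z$ in case (D).

\begin{lemma}\label{lem:local}
\textup{(i)} $H=a(0)\chi$ on $Z\setminus\{0\}$. In particular $H$ is injective there.

\textup{(ii)} If $dK$ has a zero of order $k-1\ge1$ at a point $z\ne z_0$, then $H$ has a pole of
order $k(m+1)-1$ at $z$.
\end{lemma}

\begin{proof}
At a point of $Z\setminus\{0\}$ the function $v$ vanishes, and so does $\partial F=vF'$ for every
holomorphic $F$. This gives (i).

For (ii) choose a local coordinate $\zeta$ with $K-K(z)=\zeta^k$. Then
$\partial\zeta^j=(j/k)\zeta^{j-k}$. Since $ds/d\zeta\ne0$ and $1/k$ is not an integer,
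$\partial^mv=\partial^{m+1}s$ has a pole of order exactly $k(m+1)-1$. The other terms of $H$ are
multiples of $\partial^js$ and $\partial^j\chi$ with $j\le m$, and are less singular.
\end{proof}

By a \emph{factor} we mean a non-constant holomorphic map $\psi$ of the $z$-plane onto a Riemann
surface $\cR$ such that
\[
  \psi\circ\iota=\psi\ \text{ near }z_0,\qquad H=\cH\circ\psi,\qquad dK=\psi^*\kappa,
\]
for a meromorphic function $\cH$ and a meromorphic differential $\kappa$ on $\cR$. If $H$ is not
constant, Lemma~\ref{lem:factor} applied to $(H,\partial H)$ provides a factor, because
$dK=dH/\partial H$.

\begin{proposition}[One branch point]\label{prop:covering}
Let $\psi$ be a factor and $\cR'=\cR\setminus\psi(Z)$.
\begin{itemize}
\item[\textup{(a)}] $\psi^{-1}(\psi(Z))=Z$, and $\psi$ is injective on $Z\setminus\{0\}$.
\item[\textup{(b)}] Outside $Z$ the only critical point of $\psi$ is $z_0$, and it is simple.
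\item[\textup{(c)}] No lift of a compact analytic arc in $\cR'$ tends to $\infty$. The map $\psi$
is a covering over $\cR'\setminus\{\psi(z_0)\}$.
\item[\textup{(d)}] If $\cR'$ is the plane or the sphere, then $\psi$ has degree two. If $Z$ is
empty, the lift of $\psi$ to the universal cover of $\cR$ is a quadratic polynomial, and
$\iota(s)=-s$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The pull-back $\psi^*\kappa$ has a pole at $z$ exactly when $\kappa$ has one at $\psi(z)$.
Injectivity follows from Lemma~\ref{lem:local}(i).

(b) At a critical point $z\notin Z$ the differential $dK$ vanishes, say to order $k-1$, and the
local degree of $\psi$ divides $k$. If $z\ne z_0$, it also divides the order $k(m+1)-1$ of the
pole of $H$, which is impossible. At $z_0$ we have $k=2$ and $\psi\circ\iota=\psi$.

(c) Suppose that a lift $z_1$ tends to $\infty$ at the end of the arc. The endpoint has a preimage
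outside $Z$, so a final piece of the arc has a second lift $z_2$ which converges. We shorten this
piece so that it avoids $\psi(z_0)$ and the zeros of $\kappa$, except possibly at its end. Let
$s_1,s_2$ be continuous values of $s$ along the two lifts. They are analytic functions of
$\lambda=\int\kappa$, which runs over a path of finite length. Since $H(z_1)=H(z_2)$,
\[
  L(s_1-s_2)=a(-\partial)E,\qquad L=b(-\partial)\,\partial,\quad E=\chi(s_1)-\chi(s_2),
\]
where now $\partial=d/d\lambda$. The function $E$ is integrable along the path. Indeed $\chi$ is
bounded near $z=\infty$, and $\chi\,dK$ is holomorphic off $Z$, including at $z_0$.

The operator $L$ has constant coefficients and order $m+1$. Let $G$ be the entire solution of
$LG=0$ that vanishes to order $m$ at $0$, normalised so that
$U(\lambda)=\int^\lambda G(\lambda-\lambda')E(\lambda')\,d\lambda'$ solves $LU=E$. As
$\deg a=m$,
\[
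  a(-\partial)U=\int^\lambda\bigl(a(-\partial)G\bigr)(\lambda-\lambda')\,E(\lambda')\,d\lambda',
\]
which is bounded. The difference $s_1-s_2-a(-\partial)U$ is annihilated by $L$, so it is an
exponential polynomial and is bounded too. Thus $s_1$ is bounded, contrary to $z_1\to\infty$.

The cluster set of a lift is connected, and its finite part lies in a fibre of $\psi$. So every
lift converges to a finite point. By (b), inverse branches of $\psi$ therefore continue along all
analytic arcs in $\cR'\setminus\{\psi(z_0)\}$, and $\psi$ is a covering there.

(d) The covering in (c) is connected, since its total space is the plane minus a discrete set. If
$\cR'$ were the sphere, the base would be simply connected and $\psi$ would be injective, which it
is not. If $\cR'$ is the plane, the monodromy group is generated by a loop around $\psi(z_0)$.
This permutation is transitive and has a cycle of length two, so the degree is two. If $Z$ is
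empty we are in case (D), and the lift of $\psi$ to the universal cover inherits (b) and (c). By
the same argument it is an entire function of degree two, with critical point $0$. It is
invariant, so $\iota(s)=-s$.
\end{proof}

\section{Entire generating functions}\label{sec:entire}

\subsection{Growth on the real axis}

If $K$ tends to $\infty$ at both ends of the interval on which it is finite, define
$s_\pm(\lambda)>0$ for $\lambda>0$ by $K(\pm s_\pm)=\lambda$. These functions are analytic,
increasing and concave, and they tend to $0$ with $\lambda$. Put
\[
  f=\chi(s_+)+\chi(s_-),\qquad \ell=s_++s_- .
\]
The invariance of \eqref{eq:H} gives, first for small $\lambda$ and then by analyticity for all
$\lambda>0$,
\begin{equation}\label{eq:real}
  a(-\partial)f=b(-\partial)\,\ell',\qquad\partial=d/d\lambda .
\end{equation}
We shall use the following observation twice. If $\ell(\lambda)/\lambda$ stays away from $0$, then
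one of the decreasing functions $s_\pm(\lambda)/\lambda$ has a positive limit. So $K(s)=O(|s|)$ on
a half-line, and $X$ is bounded on that side.

\begin{lemma}\label{lem:growth}
Let $M$ be entire and let \eqref{eq:H} be invariant, with $a,b$ as in
Proposition~\ref{prop:criterion}. Then $a(0)\ne0$. In case (L), after a change of sign if
necessary, $X$ is bounded below and $\E u^{X-\min X}$ is an entire function of order at most one.
\end{lemma}

\begin{proof}
Near $0$, the functions $f$ and $\ell'$ are convergent series in $\lambda^{j-1/2}$, $j\ge0$.
Integrate \eqref{eq:real} termwise $m$ times. With $I$ for integration from $0$, and $a_k,b_k$ for
the coefficients of $a,b$, we get
\[
  \sum_k(-1)^ka_kI^{m-k}f=\sum_k(-1)^kb_kI^{m-k}\ell'
\]
near $0$, and hence on $(0,\infty)$. Both $f$ and $\ell'$ are positive and decreasing. Their
Laplace transforms therefore exist and satisfy
\begin{equation}\label{eq:laplace}
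  a(-t)\,\widehat f(t)=b(-t)\,\widehat{\ell'}(t),\qquad t>0 .
\end{equation}
As $t\to0$, the product $t\widehat f(t)$ is bounded, while
$\widehat{\ell'}(t)\to\ell(\infty)=\infty$. Since $a$ and $b$ are coprime, $a(0)\ne0$. So
$\rho(t)=b(-t)/a(-t)$ is holomorphic at $0$.

Now consider case (L). Jensen's inequality gives $\widehat{\ell'}(1/\lambda)\le\ell(\lambda)$, and
$f\ge1$ gives $\widehat f(1/\lambda)\ge\lambda$. By \eqref{eq:laplace},
$\lambda\le C\ell(\lambda)$ for large $\lambda$. Hence $X$ is bounded on one side, say below.

If $X$ is also bounded above, its generating function is a polynomial. Otherwise $s_+'\to0$. The
functions $s_-'$ and $\chi(s_-)$ converge exponentially fast as $\lambda\to\infty$, so their
transforms are meromorphic at $t=0$, with at most simple poles. Put
$f_+=\chi(s_+)-\frac12=1/(e^{s_+}-1)$. Then \eqref{eq:laplace} reads
\[
  \widehat{f_+}=\rho\,\widehat{s_+'}+\Phi,
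\]
where $\Phi$ is meromorphic at $0$ with at most a simple pole. Both transforms here are $o(1/t)$,
so $\Phi$ has no pole. By monotonicity and Jensen's inequality, for large $\lambda$,
\[
  \tfrac12\lambda f_+(\lambda)\le\widehat{f_+}(1/\lambda)\le C\bigl(s_+(\lambda)+1\bigr).
\]
Thus $K(s)=O(se^s)$ as $s\to+\infty$, and the order is at most one.
\end{proof}

\subsection{The classification}

\begin{theorem}[Rational collapse]\label{thm:entire}
Let $\E e^{sX}<\infty$ for all real $s$. In case (L), $X$ has a rational collapse if and only if
$X$ or $-X$ is a translate of a binomial or Poisson variable. In case (D), $X$ has a rational
collapse if and only if it is normal.
\end{theorem}

\begin{proof}
Sufficiency is \eqref{eq:classical}. Conversely, by Proposition~\ref{prop:criterion} and
Lemma~\ref{lem:growth} we may assume \eqref{eq:standing}.

\emph{Step 1: case (D).} Apply Lemma~\ref{lem:factor} to $(M,H)$. Since $dK=dM/M$, this gives a
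factor $\psi$. The surface $\cR$ carries a non-constant holomorphic function, so $\cR\subset\C$
and $\psi$ is entire.

The set $Z$ consists of the zeros of $M$. They are not real, so they come in conjugate pairs. If
$Z$ were not empty, Proposition~\ref{prop:covering}(a) would give two fibres of $\psi$ with one
point each. By Picard's theorem $\psi$ would be a polynomial, of degree $d$ with
$2(d-1)\le d-1$. Then $d=1$, contrary to $\psi\circ\iota=\psi$.

So $Z$ is empty, and $\iota(s)=-s$ by Proposition~\ref{prop:covering}(d). Then $K$ is even and $H$
is odd. Being also invariant, $H$ vanishes. Consequently $M:\C\to\C\setminus\{0\}$ is itself a
factor; it is onto by Picard's theorem. Its lift is $K$, which is quadratic by
Proposition~\ref{prop:covering}(d). Hence $X$ is normal.

\emph{Step 2: in case (L) the generating function has at most one distinct zero.} Let
$P(u)=\E u^{X-\min X}$, so that
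\[
  dK=\frac{dP}P-(\mu-\min X)\,\frac{du}u .
\]
The set $Z$ consists of $0$ and the zeros of $P$. If $H$ is constant, the claim follows from
Lemma~\ref{lem:local}(i). Otherwise take the factor $\psi$ given by $(H,\partial H)$. Residues of
$\psi^*\kappa$ within one fibre are positive multiples of each other. The residue of $dK$ is
negative at $0$ and positive at the zeros of $P$. By Proposition~\ref{prop:covering}(a), every
point of $Z$ is therefore alone in its fibre in $\C$. In particular $\cR$ is not a torus.

If $\psi$ is transcendental, Picard's theorem gives $|Z|\le2$. Let $\psi$ be rational of degree
$d$. A point of $Z$ that is not in the fibre of $\infty$ is a critical point of multiplicity
$d-1$. There are $2d-2$ critical points in all, and one of them is $z_0$. Hence
\begin{equation}\label{eq:count}
  \text{at most one point of $Z$ lies outside the fibre of $\infty$},
\end{equation}
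and again $|Z|\le2$.

\emph{Step 3: conclusion in case (L).} By Step 2, Lemma~\ref{lem:growth} and Hadamard's theorem,
\[
  P(u)=C(1+\beta u)^Ne^{\gamma u},\qquad N\in\{0,1,2,\dots\}.
\]
Since $P$ has non-negative coefficients, we may take $\beta>0$, and $\gamma\ge0$. It remains to
exclude the case $N\ge1$, $\gamma>0$.

In that case $dK$ is rational, with simple poles at $0$ and $-1/\beta$ and a double pole at
$\infty$. So it has a second zero besides the simple zero $z_0$. By Lemma~\ref{lem:local}(ii) the
rational function $H$ is not constant. The factor $\psi$ of Step 2 then has finite fibres, so it
is rational. Neither point of $Z$ lies in the fibre of $\infty$, because the pull-back of a simple
pole is a simple pole. This contradicts \eqref{eq:count}.
\end{proof}

\begin{remark}
The theorem applies to every bounded integer law of span one, whatever its mean. For example, the
total of $n$ fair dice with $k$ faces has a rational collapse only for $k=2$.
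\end{remark}

\section{Meromorphic generating functions}\label{sec:meromorphic}

In this section we are in case (D), or in case (L) with $\mu\in\Z$, and $K'$ extends
meromorphically to $\C$. This holds whenever $M$ is meromorphic. It also holds for the gamma and
negative binomial laws of every shape, and it is preserved under convolution. Since $h_n=0$, a
collapse with prefactor $\alpha n+\beta\nu_n$ is now the identity \eqref{eq:bort}.

\subsection{The identity to all orders}

\begin{theorem}\label{thm:allorders}
Under the assumptions of this section, $D_n\simeq2n\sigma^2p_n$ if and only if $X$ is classical or
\begin{equation}\label{eq:sixth}
  K'=\frac{\sigma^2}{2(\chi-c)}\left(1+\frac{\chi^2-\varepsilon}{(2c-\chi)^2-\varepsilon}\right)
\end{equation}
for a real $c$ with $c\ne0$ and $c^2\ne\varepsilon$.
\end{theorem}

\begin{proof}
\emph{Step 1: two kinds of involution.} By \eqref{eq:difference}, a solution is determined by
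$\sigma^2$ and $\iota$. We single out two possibilities:
\begin{itemize}
\item[(I)] the differential $\eta=ds/(\chi-c)$ is invariant for some $c\in\C$;
\item[(II)] $\chi\circ\iota=2c-\chi$ for some $c$, which is then real.
\end{itemize}
Under (I), $d(s-\iota s)=(\chi-\chi\circ\iota)\eta$. So \eqref{eq:difference} gives
$dK=\sigma^2\eta$, and $X$ is classical. Under (II), differentiation gives
\[
  -\iota'=\frac{\chi^2-\varepsilon}{(2c-\chi)^2-\varepsilon},
\]
and \eqref{eq:difference} becomes \eqref{eq:sixth}. The excluded values of $c$ fall under (I). For
$c=0$ we have $\iota(s)=-s$, which preserves $ds/\chi$. For $c=\frac12$ in case (L) we have
$\iota(u)=2-u$, which preserves $ds/(\chi-\frac32)$, and $c=-\frac12$ is its reflection.

Conversely, assume \eqref{eq:sixth} and define a local involution $\iota_1$ by
$\chi\circ\iota_1=2c-\chi$. Then \eqref{eq:difference} holds with $\iota_1$ in place of $\iota$.
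It follows that $\iota_1$ preserves $dK$, so $\iota_1=\iota$. With
Proposition~\ref{prop:criterion}(ii) and Lemma~\ref{lem:classical}, this proves sufficiency.

From now on let $H=\chi-\sigma^2v$ be invariant and not constant. We must prove (I) or (II).

\emph{Step 2: the covering.} By Pringsheim's theorem, a finite endpoint of the interval on which
$K$ is finite is a pole of $K'$. So $K\to\infty$ at both ends, and \eqref{eq:real} gives
$\sigma^2\ell'=f$. In case (L) we have $f\ge1$, so $X$ is bounded on one side. After a change of
sign, \eqref{eq:standing} holds.

Let $\psi$ be the factor given by $(H,\partial H)$. If $Z$ is empty, then $\iota(s)=-s$ and we are
done. Otherwise $\psi$ has a finite fibre, so $\cR\subset\Sph$. Put $T=\Sph\setminus\cR'$. Then
$\psi^{-1}(T)\cap\C=Z$, and each point of $T$ has at most one preimage in $\C\setminus\{0\}$.

\emph{Step 3: $\psi$ transcendental.} Picard's theorem gives $|T|\le2$, and
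Proposition~\ref{prop:covering}(d) gives $|T|\ge2$. We may assume that $T=\{0,\infty\}$.

We claim that $\psi$ has finite order. Choose a closed disc
$V\subset\cR'\setminus\{\psi(z_0)\}$ on which $\kappa$ and $\cH-\chi|_{z=\infty}$ have no zeros or
poles. By Proposition~\ref{prop:covering}(c), all inverse branches of $\psi$ exist on $V$, and
their images are disjoint. In the coordinate $s$ they all satisfy
\[
  \sigma^2\,ds=\bigl(\chi(s)-\cH\bigr)\,\kappa .
\]
As long as $z$ is large, the derivative of such a branch lies, in modulus, between two fixed
positive constants. So all but finitely many of the images have bounded diameter, and area bounded
below, in the plane of $s$ (case (D)) or the cylinder of $s$ (case (L)). Hence every value in $V$
is taken $O(r^2)$ times in $|z|\le r$, and the claim follows from Borel's theorem.

By Hadamard's theorem, $\psi$ is a rational function times the exponential of a non-constant
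polynomial. The invariant differential $d\psi/\psi$ is therefore rational, with a multiple pole at
$\infty$. Its only zero is the simple zero $z_0$, so it has three poles, counted with
multiplicity. In case (D) it is a multiple of $s\,ds/(1-cs)$ for some $c$. In case (L) it has a
pole at $u=0$, so it is a multiple of $(u-1)\,du/u=ds/(\chi-\frac12)$. Thus (I) holds.

\emph{Step 4: $\psi$ rational of degree $d$.} If $d=2$, then $\iota$ is a M\"obius involution that
fixes the pole of $\chi$, and (II) holds.

Let $d\ge3$. Proposition~\ref{prop:covering}(c) shows that $\psi(\infty)\in T$. Every point of $T$
other than $\psi(0)$ and $\psi(\infty)$ is a critical value, so $T$ is finite. Let $N$ be the
number of points of $\psi^{-1}(T)$ on the sphere; then $1\le N\le|T|+2$. By
Proposition~\ref{prop:covering}(b), the Riemann--Hurwitz formula reads
\[
  2d-2=1+(|T|\,d-N),\qquad\text{that is,}\qquad N=(|T|-2)\,d+3 .
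\]
As $d\ge3$, this forces $|T|=2$ and $N=3$. Normalise $T=\{0,\infty\}$. Then $d\psi/\psi$ has three
simple poles and the single zero $z_0$.

In case (L) the poles are $0$, $\infty$ and a point $u_1$. So $d\psi/\psi$ is a multiple of
$ds/(\chi-\chi(u_1))$, and (I) holds.

In case (D) the poles are $\infty$ and two points of $Z$ in different fibres. One of these, say
$s_1$, shares its fibre with $\infty$. Let $k$ be the local degree of $\psi$ at $s_1$, so that the
local degree at $\infty$ is $d-k$. Since $H(\infty)=H(s_1)=1/s_1$, the value $K'(\infty)$ is
finite and non-zero, and $dK$ has a double pole at $\infty$. Under a map of local degree $e$, a
pole of order $j$ pulls back to a pole of order $e(j-1)+1$. Hence $d-k=1$, and $\kappa$ has a
double pole at $\psi(s_1)$. Then $K'$ has a pole of order $k+1\ge2$ at $s_1$, so
$H'(s_1)=\chi'(s_1)\ne0$. This forces $k=1$ and $d=2$, a contradiction.
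\end{proof}

\subsection{The exact identity}

\begin{theorem}\label{thm:exact}
Under the assumptions of this section, $D_n=2n\sigma^2p_n$ for all large $n$ if and only if $X$ is
classical.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:classical} and Theorem~\ref{thm:allorders}, it suffices to show that the
identity fails under \eqref{eq:sixth}. After a change of sign, $c>0$. The involution $\iota$ is
now a M\"obius map. Averaging the invariant differential $(\chi-\sigma^2v)\,dK$ with its image
under $\iota$ gives $c\,dK-\frac12\sigma^2d(s+\iota s)$. So \eqref{eq:remainder} becomes
\begin{equation}\label{eq:defect}
  D_n-2n\sigma^2p_n=-\frac{n\sigma^2}{2\pi i}\int e^{nK}\,d(s+\iota s).
\end{equation}

\emph{Case (D).} Here $\iota(s)=-s/(1-2cs)$. Put
\[
  w=-\frac c2\,(s+\iota s)=\frac{c^2s^2}{1-2cs}.
\]
Differentiation shows that \eqref{eq:sixth} means $K=\sigma^2c^{-2}\bigl(w-\frac12\log(1+w)\bigr)$.
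As $s$ runs up the imaginary axis, $w$ runs from $i\infty$ to $-i\infty$ in the strip
$-\frac14<\operatorname{Re}w\le0$. With $N=n\sigma^2/c^2>2$, the integral in \eqref{eq:defect} is
a non-zero multiple of
\[
  \frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{Nw}(1+w)^{-N/2}\,dw
  =\frac{e^{-N}N^{N/2-1}}{\Gamma(N/2)}\ne0 .
\]

\emph{Case (L).} In the coordinate $u$,
\[
  \iota(0)=u_+=\frac{2c+1}{2c},\qquad \iota(\infty)=u_-=\frac{2c}{2c-1},
\]
and the second fixed point of $\iota$ is $u_*=(2c+1)/(2c-1)$. The function $w=u\,\iota(u)$ has
simple zeros at $0$ and $u_+$, and simple poles at $\infty$ and $u_-$. It takes the value
$w_*=u_*^2$ doubly at $u_*$, and $d(s+\iota s)=dw/w$. Comparing residues in \eqref{eq:sixth}, we
find
\[
  dK=-\alpha\,\frac{dw}w+\beta\,\frac{dw}{w-w_*},\qquad
  \alpha=\frac{\sigma^2}{1+2c},\quad \beta=\frac{2\sigma^2}{1-4c^2}.
\]
Here $\beta<0$ if $c>\frac12$, and $\beta>\alpha$ if $c<\frac12$.

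We check that $8c^2\ge1$. Let $c<\frac12$. Then $u_-$ and $u_*$ are negative, so $dK$ has no pole
in $0<u<u_+$. By Pringsheim's theorem $M$ is holomorphic in $0<|u|<u_+$. The residue
$\alpha-\beta$ of $dM/M$ at $u_-$ is negative, so $|u_-|\ge u_+$. This is the asserted inequality.

In all cases, therefore, $|u_\pm|>1$. On the unit circle $\chi$ is purely imaginary, and so
\[
  |w|=|\iota(u)|\le\frac{4c+1}{4c-1}<w_* ;
\]
the last inequality is equivalent to $12c^2>1$. Thus the image of the unit circle winds once
around $0$ inside the disc $|w|<w_*$. Along it, $e^K$ is a constant multiple of
$w^{-\alpha}(1-w/w_*)^\beta$. Since $e^K$ is single-valued, $\alpha$ is an integer. The integral in
\eqref{eq:defect} is a non-zero multiple of $\binom{n\beta}{n\alpha}$, and this does not vanish,
because $\beta<0$ or $\beta>\alpha$.
\end{proof}

\begin{remark}\label{rem:sixth}
Probability laws satisfying \eqref{eq:sixth} exist. In case (L), the values $c=1$, $\sigma^2=3$,
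$\mu=1$ give
\[
  \E u^X=\frac{16\,(2-u)^3}{(3-2u)(3-u)^4}.
\]
The coefficient of $u^k/k$ in the logarithm is $(2/3)^k-3\cdot2^{-k}+4\cdot3^{-k}$. It is positive
for all $k\ge1$, so this is a compound Poisson law. Formula \eqref{eq:defect} gives
\[
  D_n-6n\,p_n=-3n\binom{3n-1}{n}\Bigl(\frac{64}{729}\Bigr)^n,
\]
which is of order $\sqrt n\,(16/27)^n$.
\end{remark}

\section{Non-classical laws with an exact collapse}\label{sec:exotic}

We now prescribe the driving function of Remark~\ref{rem:loewner} and solve for the law. The
starting point is the geometric law with mean one. It has $e^{-K}=u(2-u)$, $\sigma^2=2$ and
$\chi-\sigma^2v=\frac32$.

\begin{theorem}\label{thm:exotic}
Let $R\ge3$ and $0<\delta<1$. To every odd real polynomial $\theta$ for which
$\max_{|w|\le3R^2}|\theta(w)|$ is small enough there corresponds a law on $\{0,1,2,\dots\}$, with
mean $2$ and variance $4$, such that
\[
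  \E\,|S_n-2n|=8n\,\Pr\{S_n=2n\}\qquad\text{for every }n\ge1 .
\]
Its masses satisfy
\[
  (1-\delta)^2\le\frac{\Pr\{X=k\}}{(k+1)\,2^{-k-2}}\le(1+\delta)^2\qquad(k\ge0),
\]
and its generating function is meromorphic in $|u|<R$. Different polynomials give different laws,
and only $\theta=0$ gives a classical one.
\end{theorem}

\begin{proof}
\emph{Step 1: the differential equation.} Consider the initial value problem $y(1)=1$,
\begin{equation}\label{eq:ode}
  \frac{dy}{du}=-\frac{2u(1-u)^2y^3\,\theta(w)}{1+u^2(1-u)(2-u)\,y^2\,\theta(w)},
  \qquad w=u(2-u)\,y .
\end{equation}
For $|u|\le R$ and $|y-1|\le\frac12$ we have $|w|\le3R^2$. There the right-hand side is
holomorphic, and it is uniformly small with $\theta$. So for small $\theta$ there is a holomorphic
solution in $|u|<R$, real on the real axis, with $|1/y-1|\le\delta/3$. Put
$\eta(w)=w^2\theta(w)$. From $w'/w=2(1-u)/(u(2-u))+y'/y$ and \eqref{eq:ode},
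\begin{equation}\label{eq:w}
  \frac uw\,\frac{dw}{du}=\frac{2(1-u)}{2-u+(1-u)\,\eta(w)} .
\end{equation}

\emph{Step 2: positivity.} Write $1/y=1+\sum_{j\ge0}e_ju^j$. Cauchy's estimate gives
$|e_j|\le3^{-j-1}\delta$. The coefficient of $u^k$ in
\[
  \frac uw=\frac1{(2-u)\,y}
\]
is $2^{-k-1}\bigl(1+\sum_{j\le k}e_j2^j\bigr)$, and this lies between $(1-\delta)2^{-k-1}$ and
$(1+\delta)2^{-k-1}$. Since $w(1)=1$, the function $u/w$ is the generating function of a random
variable $Y$. By \eqref{eq:w}, $Y$ has mean $1$ and variance $2$, and its centred cumulant function
is $K=-\log w$.

\emph{Step 3: the defect.} For $Y$, equation \eqref{eq:w} gives
\[
  \chi-2v=\frac{u+1}{2(u-1)}+\frac{u-2}{u-1}+\eta(w)=\frac32+\eta(w).
\]
As $u$ describes the unit circle, $w$ winds once around $0$. So by \eqref{eq:remainder}, for the
sums of copies of $Y$,
\[
  D_n-4n\,p_n=-\frac n{\pi i}\oint w^{-n}\Bigl(\frac32+\eta(w)\Bigr)\frac{dw}w=-2n\,\eta_n ,
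\]
where $\eta_n$ is the coefficient of $w^n$ in $\eta$. As $\eta$ is odd, this vanishes for every
even $n$.

Let $X$ be the sum of two independent copies of $Y$. The identity, the bounds on the masses and
the meromorphy follow. The function $\chi-\sigma^2v$ is the same for $X$ as for $Y$, and the law
of $X$ determines $w$. Hence it determines $\eta$, and by Lemma~\ref{lem:classical} it is classical
only if $\eta=0$.
\end{proof}

\section{The pattern}\label{sec:pattern}

The table lists the laws with an exact collapse for all large $n$, up to translation and sign, in
cases (L) and (D). ``Linear'' means a prefactor $\alpha n+\beta\nu_n$.

\begin{center}\scriptsize
\begin{tabular}{llll}
\hline
assumption & prefactor & laws & Theorem\\
\hline
$M$ entire & rational & binomial, Poisson, normal & \ref{thm:entire}\\[2pt]
$K'$ meromorphic & linear & these, negative binomial, gamma &
  \ref{thm:noninteger}, \ref{thm:exact}\\[2pt]
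(L), $\mu\notin\Z$, $M$ finite near $0$ & linear & binomial, Poisson, negative binomial &
  \ref{thm:noninteger}\\[2pt]
(L), $\mu\in\Z$, $M$ finite near $0$ & linear & include an infinite-dimensional family &
  \ref{thm:exotic}\\
\hline
\end{tabular}
\end{center}

\begin{remark}
At an integer mean the collapse gives one invariant function. This is one condition on the two
branches of $K^{-1}$, and it leaves the driving function free. There are two ways to remove this
freedom. A non-integer mean supplies a second invariant through the displacement $h_n$. Meromorphy
in the whole plane supplies a global one: the involution then belongs to a covering with a single
branch point, and few such coverings exist. Theorem~\ref{thm:exotic} shows that meromorphy in a
disc, however large, is not enough.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The direct statements are old. Formula \eqref{eq:classical} collects the identities of De~Moivre,
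von Bortkiewicz and their successors, for which we refer to \cite{dz,el1}. The converses that we
know of have hypotheses of another kind. Cacoullos and Papathanasiou~\cite{cp} and
Korwar~\cite{korwar} recover a law from the function that expresses its incomplete first moment at
every point of truncation. Letac~\cite{letac} obtains the same five laws as here, all of them
members of Morris's quadratic class \cite{morris}, from a condition on the distribution functions
of a whole exponential family. We have not found in the literature a converse that uses only the
identity at the mean along convolution powers, nor the laws of Remark~\ref{rem:sixth} and
Theorem~\ref{thm:exotic}.

A neighbouring question, due to Klebanov, is whether the sequence $D_n$ itself determines the law.
Braverman, Mallows and Shepp~\cite{bms} proved this for the normal law among symmetric laws, and
an asymmetric, purely atomic counterexample has recently been constructed \cite{atomic}. Our
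hypothesis prescribes neither $D_n$ nor $p_n$, and in Theorem~\ref{thm:entire} it does not
prescribe their ratio either.

Of the methods, Laplace's method and the common right factor \cite{er} are standard. The passage
from a sequence of vanishing integrals $\int F^n\omega$ to a compositional factor of $F$ is
familiar from the polynomial moment problem; see Christopher~\cite{christopher} and Pakovich and
Muzychuk~\cite{pm}. Loewner's half-plane equation with a linear driving function was solved by
Kager, Nienhuis and Kadanoff~\cite{knk}. What is added here is the identification of the collapse
with this equation, and Proposition~\ref{prop:covering}, which controls the factor when it is
transcendental.

Two classifications are not attempted. The first is that of rational prefactors when $K'$ is only
meromorphic. The list is then longer, since the density $\frac12e^{-|x|}$ has $D_n=(4n-2)p_n$. The
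second is that of all solutions of \eqref{eq:bort} with geometric tails, which requires deciding
which driving functions produce non-negative masses.

\end{document}
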